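\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,tikz}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\C}{\mathcal C}
\newcommand{\ve}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\par\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}
\title{\bf Optimally Controlled Moving Sets\\ Can Pinch Off at Right Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set in the plane expands with unit speed, while a control clears at most a fixed area per unit time. For a class of nonconvex initial sets with $\C^{1,1}$ boundary and a thin neck, and for suitable short time horizons, we compute the motion that minimizes the terminal area. We prove that it is the only minimizer among all motions with finite perimeter. At first its control acts exactly where the curvature is \emph{smallest}, on two concave arcs. The neck then pinches off through a right-angled cross. Thus the maximum curvature conjecture of Bressan, Chiri and Salehi, which is known for convex sets, fails in general, and optimal sets can form corners at an interior time. For a ring-shaped initial set, the same singularity occurs in a minimum time eradication. For smooth sets that approximate our dumbbell from inside, and small running costs, connected motions cannot even approach the optimal cost.
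\end{abstract}

\section{Introduction}

In the model introduced in \cite{BCS0,BCS}, the region occupied by an invasive population is a moving set $\Omega(t)\subset\R^2$. The control is the velocity $\beta$ of its boundary along the inner normal. We shall only be concerned with the basic case, where the effort is subject to
\begin{equation}\label{eff}
\E(t)~\doteq~\int_{\partial\Omega(t)}(1+\beta)^+\,d\mathcal H^1~\le~M .
\end{equation}
Left alone, the set expands with unit speed. The control is called \emph{active} at points where $\beta>-1$. Given an initial set $\Omega(t_0)=\Omega_0$, and writing $|\cdot|$ for the area, one is led to two problems.
\begin{itemize}
\item[{\bf (OP)}] {\it Given $t_1>t_0$ and $c_1,c_2\ge0$, minimize
$J(\Omega)\doteq c_1\int_{t_0}^{t_1}|\Omega(t)|\,dt+c_2\,|\Omega(t_1)|$, subject to \eqref{eff}.}
\item[{\bf (MTP)}] {\it Reach the empty set in minimum time, subject to \eqref{eff}.}
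\end{itemize}
Bressan, Chiri and Salehi \cite{BCS} obtained optimal solutions in the class of sets with finite perimeter in space-time. For more regular solutions they derived a maximum principle, which suggested the following rule \cite[Conjecture 8.1]{BCS}.
\begin{itemize}
\item[{\bf (MC)}] {\it An optimal control acts, at each time, exactly on the part of $\partial\Omega(t)$ with the largest curvature.}
\end{itemize}
For convex $\Omega_0$ this was proved by Bianchini, Bressan and Chiri \cite{BBC}. For general initial sets, the regularity of optimal motions is posed as an open problem in \cite[Problem 2]{B}. A partial result is \cite[Theorem 7.1]{BCS}: for a smooth control cost, a corner adjacent to an active arc cannot persist during an interval of time. See \cite[Theorem 10.1]{BMS} for a version with the constraint \eqref{eff}.

Our purpose is to show where these statements stop, by solving a nonconvex problem exactly. The initial set has a thin neck of a special shape: two quarter circles, continued by four segments which form a right-angled cross. The rest of its boundary is an arbitrary $\C^{1,1}$ curve, or a finite union of such curves. We prove the following.
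\begin{itemize}
\item[(i)] Let $c_1=0$, $c_2>0$. If the neck is thin enough, and the horizon is a suitable multiple of the square of its width, then {\bf (OP)} has a unique solution, which is explicit (Theorem~\ref{t:main}). During a first stage, the control is active precisely where the curvature is \emph{minimal}. This curvature is negative and tends to $-\infty$. At one interior time the boundary contains a right-angled cross, and afterwards the neck is cut. The initial set can be a Jordan domain.
\item[(ii)] For a suitable ring-shaped initial set, this motion is the first part of a solution of {\bf (MTP)}. Every time optimal motion which stays inside the uncontrolled set begins in this way (Theorem~\ref{t:mtp}).
\item[(iii)] Let $c_2=1$, let $c_1\ge 0$ be small, and let the initial set be a smooth domain approximating the dumbbell of Example~\ref{e:db} from inside. Then the infimum of $J$ over connected motions is strictly larger than the optimal cost (Theorem~\ref{t:gap}).
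\end{itemize}

\begin{remark}{\rm
By (i), the conjecture {\bf (MC)} is false, and convexity cannot be dropped from \cite{BBC}. Moreover, under the constraint \eqref{eff}, no theorem can exclude corners at \emph{every} interior time. By (iii), there are smooth data, with $c_1,c_2>0$, for which no optimal solution has a boundary parameterized by a circle, as assumed in \cite[Theorem 6.1]{BCS}. We do not determine the exact solution when $c_1>0$, and we do not claim that every optimal cut is made at right angles.}
\end{remark}

The sufficient condition for optimality in \cite[Theorem 4.1]{BMS} applies when, at each time, the set has the least possible perimeter for its area. Our motion behaves differently: before the cut, the control makes the perimeter larger than it would be with no control. One must therefore find the cheapest way of passing over a barrier, and this cannot be decided one time at a time. We look at the area of the set inside each of a family of concentric squares. To cut the neck, each of these areas must cross a certain interval, and during the crossing an isoperimetric inequality keeps the perimeter large. Integrating over all sizes of the square, with an exponential weight, gives a sharp lower bound.

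Section~\ref{s:2} collects some tools, and Section~\ref{s:3} describes the singular motion. The lower bound is proved for symmetric motions in Section~\ref{s:4}, and the general case is reduced to it in Section~\ref{s:5}. Sections~\ref{s:6} and~\ref{s:7} contain the proofs of (ii) and (iii).

Among earlier works, the closest are \cite{BBC,BCS,BMS}. After the cut, our motion rounds off right angles as in \cite[Example 8.1]{BCS}. Many motions satisfying the necessary conditions, in the presence of geographical constraints, are constructed in \cite{BMS}. Counterexamples of a different nature, concerning the effort function, are given in \cite{BT}. We rely on Steiner symmetrization \cite{CCF,M} and, in Section~\ref{s:6} only, on a theorem of Leonardi and Saracco \cite{LS}.

\section{Preliminaries}\label{s:2}

A dilation of both $t$ and $x$ multiplies the effort by the dilation factor. We can thus assume from now on that
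\begin{equation}\label{M}
M~=~4-\pi .
\end{equation}
The perimeter of $A$ in $U$ is denoted by $P(A;U)$, and $P(A)\doteq P(A;\R^2)$. Sets that differ by a null set are identified.

Let $I=\,]t_0,t_1[\,$. A \emph{motion} is a set $\Omega\subset I\times\R^2$ whose characteristic function $u$ lies in $BV(I\times U)$ for every bounded open $U$. Its sections $\Omega(t)$ have one-sided limits in ${\bf L}^1_{loc}$. We take them left continuous, and define $\Omega(t_0)$ as the right limit. Calling $\nu=(\nu_0,\nu_1,\nu_2)$ the inner normal on the reduced boundary, the effort measure is
\[
\mu_\Omega~\doteq~\bigl(|D_xu|-D_tu\bigr)^+~=~L(\nu)\,\mathcal H^2\llcorner\partial^*\Omega,
\qquad L(v)\doteq\Bigl(\sqrt{v_1^2+v_2^2}-v_0\Bigr)^+ .
\]
If the projection of $\mu_\Omega$ on the $t$-axis is absolutely continuous, its density is the effort $\E_\Omega(t)$. A motion is \emph{admissible} if it is bounded and $\E_\Omega\le M$ a.e. This is the class used in \cite{BCS}. Notice that expansion faster than unit speed is allowed, at no cost. We shall need three standard facts.

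\medskip\noindent{\it Area.} The measure $|D_xu|$ is the time integral of the perimeter measures of the sections, and $D_tu\ge|D_xu|-\mu_\Omega$. Hence, for every bounded open $U$,
\begin{equation}\label{area}
\frac d{dt}\,|\Omega(t)\cap U|~\ge~P(\Omega(t);U)-\E_\Omega(t)
\end{equation}
in the sense of measures. Equality holds if $\beta\ge-1$ and all the effort is spent inside $U$. If $\E_\Omega\le M$, the inequality $D_tu\ge-\mu_\Omega$ also gives
\begin{equation}\label{lip}
|\Omega(t)\setminus\Omega(t')|~\le~M\,(t'-t)\qquad\hbox{for }t<t'.
\end{equation}

\noindent{\it Unions and intersections.} Since $L\ge0$, the description of the reduced boundaries of $\Omega\cap\Omega'$ and $\Omega\cup\Omega'$ in \cite[Theorem 16.3]{M} yields
\begin{equation}\label{sub}
\E_{\Omega\cap\Omega'}+\E_{\Omega\cup\Omega'}~\le~\E_\Omega+\E_{\Omega'}\,.
\end{equation}
The same inequality holds for perimeters.

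\medskip\noindent{\it Parallel sets.} For an open set $A$ with $|\partial A|=0$, let $d_A$ be the signed distance from $\partial A$, negative inside, and set $A^t\doteq\{d_A<t\}$. Since $|\nabla d_A|=1$ a.e., the motion $t\mapsto A^t$ has zero effort. Suppose that $A$ is bounded and that $\nabla d_A$ is Lipschitz near $\{t'\le d_A\le t''\}$. If $\partial A$ is $\C^{1,1}$, this holds for $t',t''$ within the reach of $\partial A$. Multiplying $\nabla d_A$ by a cutoff, we obtain a Lipschitz field $z$ with $|z|\le1$, equal to the outer normal on each $\partial A^t$. Set $\Lambda=\|{\rm div}\,z\|_\infty$. For every bounded set $B$ one has $P(B)\ge\int_B{\rm div}\,z$, with equality if $B=A^t$. Therefore
\begin{equation}\label{cal}
P(B)~\ge~P(A^t)-\Lambda\,|B\triangle A^t|,\qquad\quad\frac d{dt}|A^t|=P(A^t),\qquad\quad t\in[t',t''].
\end{equation}

Next, let $A^\sharp\doteq\{|x_2|<h(x_1)\}$ be the Steiner symmetral of $A\subset\R^2$, where $2h(x_1)$ is the length of the vertical section of $A$. For bounded $A$ one has $P(A^\sharp)\le P(A)$. We use this special case of \cite[Theorem 1.3]{CCF}:
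\begin{itemize}
\item[{\bf (R)}] {\it If $P(A^\sharp)=P(A)<\infty$, and $h$ is positive and $\C^1$ on an open interval $H$, then $A\cap(H\times\R)$ is a vertical translate of $A^\sharp\cap(H\times\R)$.}
\end{itemize}
Steiner's classical argument also applies to the effort.

\begin{lemma}\label{l:st}
Let $\Omega$ be a motion with $\E_\Omega\le M$, such that $\Omega\cap\{|x_1|<R\}$ is bounded for every $R$. Then $t\mapsto\Omega(t)^\sharp$ is a motion, with effort $\le\E_\Omega$. The same conclusion holds if the complement of $\Omega$ has this boundedness property, and it is the complement that is symmetrized.
\end{lemma}

\pf Let $\Phi:\R^3\to\R_+$ be convex, positively homogeneous, and even in the last variable. Consider first a polyhedron with no face parallel to the $x_2$-axis. Over a generic point $(t,x_1)$ of its projection, the boundary consists of graphs $g_1<\dots<g_{2k}$, and $2h=\sum_j(-1)^jg_j$. One has
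\[
\sum_j\Phi\bigl((-1)^j\nabla g_j,1\bigr)~\ge~\Phi(2\nabla h,2k)~\ge~2\,\Phi(\nabla h,1).
\]
Hence symmetrization does not increase the integral of $\Phi(\nu)$ over the part of the boundary lying above any open set of the $(t,x_1)$-plane.

In general, approximate $\Omega\cap\{|x_1|<R\}$ by such polyhedra, in ${\bf L}^1$ and with convergence of perimeters. The symmetrals converge in ${\bf L}^1$. The inequality passes to the limit by Reshetnyak's lower semicontinuity and continuity theorems \cite[Theorems 2.38, 2.39]{AFP}, after exhausting the open set from inside. It remains to take $\Phi(v)=|v|$ and $\Phi(v)=L(v)$, or $\Phi(v)=L(-v)$ in the case of the complement.\qed

\section{A motion through a right-angled cross}\label{s:3}

For $0\le s\le1/10$ define
\begin{equation}\label{fun}
r(s)\doteq e^s-1,\quad \tau(s)\doteq r(s)-s,\quad p(s)\doteq4s-\pi r(s),\quad w(s)\doteq2s^2-\frac\pi2r(s)^2 .
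\end{equation}
On this interval $s\le r(s)\le1.052\,s$, and
\begin{equation}\label{prop}
\tau'=r,\qquad p'=p+M-4s\ge\frac12,\qquad w\ge\frac{s^2}4,\qquad 4s<M .
\end{equation}
For $|t|\le\tau(1/10)$, let $\sigma^*(t)$ be the solution of $\tau(\sigma^*)=|t|$. Consider the sets
\[
X\doteq\{|x_2|<|x_1|\},\qquad X^t=\{|x_2|<|x_1|+\sqrt2\,t\},\qquad Q_s\doteq\{|x_1|+|x_2|<\sqrt2\,s\}.
\]
Thus $Q_s$ is a square with side $2s$. Writing $s=\sigma^*(t)$ and $r=r(s)=s+|t|$, we define a set $Z(t)$ by three rules (Fig.~\ref{f:1}).
\begin{itemize}
\item Outside $Q_s$, it coincides with $X^t$. In particular, $Z(0)=X$.
\item If $t<0$, then $Q_s\setminus Z(t)$ consists of the two quarter discs with radius $r$ centered at the vertices $(0,\pm\sqrt2\,s)$.
\item If $t>0$, then $Q_s\cap Z(t)$ consists of the two quarter discs with radius $r$ centered at the vertices $(\pm\sqrt2\,s,0)$.
\end{itemize}
For $t\ne0$ the boundary is made of two disjoint arcs, continued tangentially by four half lines.

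\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.72]
\begin{scope}
\fill[gray!25] (2.828,0)--(1.485,1.344)--(0.778,0.636) arc(-45:-135:1.1)--(-1.485,1.344)--(-2.828,0)--(-1.485,-1.344)--(-0.778,-0.636) arc(135:45:1.1)--(1.485,-1.344)--cycle;
\draw[dashed] (1.414,0)--(0,1.414)--(-1.414,0)--(0,-1.414)--cycle;
\draw[ultra thick] (0.778,0.636) arc(-45:-135:1.1);
\draw[ultra thick] (-0.778,-0.636) arc(135:45:1.1);
\node at (0,-2.1) {$t<0$};
\end{scope}
\begin{scope}[xshift=6.6cm]
\fill[gray!25] (0,0)--(1.414,1.414)--(2.828,0)--(1.414,-1.414)--cycle;
\fill[gray!25] (0,0)--(-1.414,1.414)--(-2.828,0)--(-1.414,-1.414)--cycle;
\node at (0,-2.1) {$t=0$};
\end{scope}
\begin{scope}[xshift=13.2cm]
\fill[gray!25] (2.828,0)--(1.344,1.485)--(0.636,0.778) arc(135:225:1.1)--(1.344,-1.485)--cycle;
\fill[gray!25] (-2.828,0)--(-1.344,1.485)--(-0.636,0.778) arc(45:-45:1.1)--(-1.344,-1.485)--cycle;
\draw[dashed] (1.414,0)--(0,1.414)--(-1.414,0)--(0,-1.414)--cycle;
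\draw[ultra thick] (0.636,0.778) arc(135:225:1.1);
\draw[ultra thick] (-0.636,0.778) arc(45:-45:1.1);
\node at (0,-2.1) {$t>0$};
\end{scope}
\end{tikzpicture}
\caption{\small The sets $Z(t)$ near the origin. The dashed square is $Q_{\sigma^*(t)}$. The control is active on the thick arcs.}
\label{f:1}
\end{figure}

\begin{lemma}\label{l:Z}
The motion $Z$ has $\beta\ge-1$, and its control is active exactly on the two open arcs. Moreover $\E_Z\equiv M$, and
\begin{equation}\label{PZ}
P(Z(t);Q_s)~=~4s-p(\sigma^*(t))\qquad\hbox{for all }s\ge\sigma^*(t).
\end{equation}
\end{lemma}

\pf On the half lines $\beta=-1$. Parameterize each arc by the angle $\alpha\in[-\pi/4,\pi/4]$ from its axis of symmetry, and let $s=\sigma^*(t)$. If $t>0$, then $\dot s=1/r$, $\dot r=\dot s+1$, and $\beta=\sqrt2\,\dot s\cos\alpha-\dot r$. If $t<0$, then $\dot s=-1/r$, $\dot r=\dot s-1$, and $\beta=\dot r-\sqrt2\,\dot s\cos\alpha$. In both cases
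\[
1+\beta=\frac{\sqrt2\cos\alpha-1}{r},\qquad
\E_Z(t)=2\int_{-\pi/4}^{\pi/4}(\sqrt2\cos\alpha-1)\,d\alpha=4-\pi .
\]
Finally, the boundary inside a larger square $Q_s$ has length $\pi r(\sigma^*)+4(s-\sigma^*)$.\qed

To obtain bounded sets, we insert this motion in a set $K$ with the following property.
\begin{itemize}
\item[{\bf (A)}] {\it $K$ is bounded and open, and $K\cap Q_{4\rho}=X\cap Q_{4\rho}$ for some $\rho>0$. Near each point of $\partial K\setminus\{0\}$, the set $K$ is a domain with $\C^{1,1}$ boundary.}
\end{itemize}
Fix a number $N\ge5$. For $\ve>0$ small we define
\begin{equation}\label{Ostar}
t_0\doteq-\tau(\ve),\qquad t_1\doteq\tau(N\ve),\qquad
\Omega^*(t)\doteq\bigl(Z(t)\cap Q_\rho\bigr)\cup\bigl(K^t\setminus Q_\rho\bigr),\qquad \Omega_0\doteq\Omega^*(t_0).
\end{equation}
Here $t_1-t_0=O(\ve^2)$. Since $K^t=X^t$ inside $Q_{3\rho}$, the two pieces match. The motion $\Omega^*$ is admissible, $\partial\Omega^*(t)$ is $\C^{1,1}$ for $t\neq0$, and $\Omega^*(0)=K$. By Lemma~\ref{l:Z},
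\begin{equation}\label{Astar}
\frac d{dt}|\Omega^*(t)|~=~P(\Omega^*(t))-M .
\end{equation}
For $t_0<t<0$ the active arcs have curvature $-1/r(\sigma^*(t))\le-1/r(\ve)$. On the rest of the boundary the curvature is bounded independently of $\ve$. Hence the control is active exactly where the curvature is minimal.

We denote by $F(t)\doteq\Omega_0^{\,t-t_0}$ the uncontrolled motion. For $t_0\le t<\ve$, and in particular on $[t_0,t_1]$, it has a simple description. Outside $Q_\ve$ it coincides with $K^t$, while $Q_\ve\setminus F(t)$ consists of the two quarter discs with radius $\ve-t$ centered at $(0,\pm\sqrt2\,\ve)$.

\begin{example}\label{e:db}{\rm
Let $K_\pm$ be the interior of the convex hull of the origin and of the unit disc centered at $(\pm\sqrt2,0)$. Then $K=K_+\cup K_-$ satisfies {\bf (A)}. The set $\Omega_0$ is a dumbbell, bounded by one simple closed curve made of four segments and four circular arcs. For $t>0$ the set $\Omega^*(t)$ has two convex components.}
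\end{example}

\begin{remark}{\rm
The right angle is suggested by a formal computation, which is not used in the proofs. For $c_1=0$, the adjoint variable of \cite{BCS} is constant in time along straight, uncontrolled parts of the boundary. On active arcs with curvature $\omega$, its logarithmic derivative is $-\omega$. Hence $\int\omega\,dt$ should vanish between the time when a point leaves the concave arc and the time when the convex arc reaches it. For arcs of opening $2\alpha$, whose endpoints travel a distance $s$, one finds $\int|\omega|\,dt=4s(1-\alpha\cot\alpha)/M$. So the openings before and after the cut should be equal, and their sum is $\pi$. The adjoint variable at distance $s$ from the center is then proportional to $e^{-s}$. This is the weight used in \eqref{V} below.}
\end{remark}

\section{A lower bound for symmetric motions}\label{s:4}

We call $G\subset\R^2$ a \emph{neck} if, together with a point $x$, it contains every point $y$ such that $|y_1|\ge|x_1|$ and $|y_2|\le|x_2|$. Each $Z(t)$ is a neck. For a neck $G$ we set
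\[
a(s)\doteq|G\cap Q_s|-2s^2,\qquad \ell(s)\doteq P(G;Q_s),\qquad
\sigma\doteq\inf\bigl\{s\in\,]0,1/10]\,;~|a(s)|\le w(s)\bigr\}.
\]

\begin{lemma}\label{l:iso}
If $0<s\le1/10$ and $|a(s)|\le w(s)$, then $\ell(s)\ge\pi r(s)$. If at least one such $s$ exists, then
\begin{equation}\label{iso}
\ell(s)~\ge~4s-p(\sigma)\qquad\hbox{for all }s\ge\sigma .
\end{equation}
If equality holds in \eqref{iso} for some $s>\sigma$, then $G\cap Q_s=Z(t')\cap Q_s$, with $t'=\tau(\sigma)$ or $t'=-\tau(\sigma)$.
\end{lemma}

\pf {\bf 1.} In the first quadrant use the coordinates $s=(x_1+x_2)/\sqrt2$ and $y=(x_2-x_1)/\sqrt2$. There $G=\{-s<y<\eta(s)\}$, for a function $\eta$ with Lipschitz constant $1$ and $\eta(0)=0$. The function $s-|\eta(s)|$ is nondecreasing, so it vanishes exactly on an interval $[0,s_*]$. On this interval the graph of $\eta$ runs along one of the axes and, by symmetry, does not contribute to the perimeter. Therefore
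\begin{equation}\label{len}
\ell(s)=0\quad\hbox{if }s\le s_*,\qquad\qquad \ell(s)=4\int_{s_*}^s\sqrt{1+\eta'^2}\quad\hbox{if }s>s_*\,.
\end{equation}

\step2 Let $|a(s)|\le w(s)$. Then $|a(s)|<2s^2$, so $s>s_*$. Exchanging $x_1$ with $x_2$ and $G$ with its complement preserves $\ell$ and changes the signs of $a$ and $\eta$. We can thus assume $\eta(s_*)=-s_*$. The graph of $\eta$ then meets the $x_2$-axis only at the origin.

Consider $G_+\doteq G\cap Q_s\cap\{x_1>0\}$ as a subset of the right-angled sector with vertex $(\sqrt2\,s,0)$ which contains $Q_s$. Its relative perimeter in this sector is $\ell(s)/2$, and
\[
|G_+|~=~s^2+\frac{a(s)}2~\ge~\frac\pi4\,r(s)^2 .
\]
Reflecting across the sides of the sector, we obtain a set with perimeter $2\ell(s)$ and area at least $\pi r(s)^2$. The isoperimetric inequality gives $\ell(s)\ge\pi r(s)$. Equality holds only if $G_+$ is the quarter disc with radius $r(s)$ centered at the vertex.

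\step3 By the previous step, $\sigma\ge s_*$ and $\ell(\sigma)\ge\pi r(\sigma)$. This is also true when $\sigma=0$. By \eqref{len}, $\ell(s)\ge\ell(\sigma)+4(s-\sigma)$, which proves \eqref{iso}. In the case of equality, $G$ coincides with $Z(\pm\tau(\sigma))$ in $Q_\sigma$, and $\eta$ is constant on $[\sigma,s]$.\qed

For a motion $t\mapsto G(t)$ made of necks we write $a(t,s)$, $\ell(t,s)$, $\sigma(t)$, and
\[
\Sigma(t)~\doteq~\bigl\{s\in\,]0,1/10]\,;~|a(t,s)|<w(s)\bigr\}.
\]
Let us compute these quantities for $G=Z$, marking them with a star. By Lemma~\ref{l:Z},
\begin{equation}\label{astar}
a^*(\pm\tau(s),s)=\mp w(s),\qquad \partial_ta^*(t,s)=4s-p(\sigma^*(t))-M<0\quad\hbox{for }|t|<\tau(s).
\end{equation}
If instead $0<s<\sigma^*(t)$, then \eqref{PZ} and \eqref{len} give $\ell^*(t,s)\le\bigl(4s-p(\sigma^*(t))\bigr)^+<\pi r(s)$. Hence $|a^*(t,s)|>w(s)$ by Lemma~\ref{l:iso}. It follows that $\sigma^*(t)$ is indeed the value of $\sigma$ for $Z(t)$, and
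\begin{equation}\label{Sstar}
\Sigma^*(t)=\,]\sigma^*(t),1/10],\qquad\quad a^*(t,s)<-w(s)\quad\hbox{if }t>0,~0<s<\sigma^*(t).
\end{equation}

The next result is the main estimate. By \eqref{iso}, the quantity $p(\sigma(t))$ bounds the length saved at time $t$, compared with a cross. We show that no competitor saves more than $Z$ in total. We also show that withholding part of the effort has a high price.

\begin{theorem}\label{t:low}
Given $N\ge5$, there is a constant $C$ such that the following holds for all $\ve>0$ small enough, with $t_0,t_1$ as in \eqref{Ostar}. Let $t\mapsto G(t)$ be a motion made of necks, with
\[
G(t_0)=Z(t_0),\qquad G(t)\subseteq Z(t_0)^{\,t-t_0},\qquad \E_G(t)\le M-\zeta(t),
\]
for some measurable function $\zeta\ge0$. Then $\sigma(t)\le N\ve$ for $t<t_1$, and
\begin{equation}\label{low}
0~\le~\int_{t_0}^{t_1}(t_1-t)\,\zeta(t)\,dt~\le~C\ve\int_{t_0}^{t_1}\bigl[p(\sigma^*(t))-p(\sigma(t))\bigr]\,dt .
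\end{equation}
\end{theorem}

\pf All implied constants depend only on $N$. Notice that $\zeta\le M$.

\step1 For $s\ge\ve$, the inclusion $G(t)\subseteq Z(t_0)^{t-t_0}$ yields
\[
a(t,s)~\le~2\ve^2-\frac\pi2(\ve-t)^2+4t(s-\ve)~\le~\frac{\ve^2}2+O(\ve^2s).
\]
Since $w(s)\ge s^2/4$, for $\ve$ small we obtain
\begin{equation}\label{up}
a(t,s)<w(s)\qquad\hbox{for all }s\in[2\ve,1/10].
\end{equation}
By \eqref{lip}, $a(t,1/10)\ge-O(\ve^2)$. Hence $1/10\in\Sigma(t)$, and $\sigma(t)$ is well defined. It is a Borel function, because $a$ is Borel in $t$ and continuous in $s$. By \eqref{up} and continuity in $s$,
\begin{equation}\label{cut}
\sigma(t)>2\ve\qquad\Longrightarrow\qquad a(t,s)\le-w(s)\quad\hbox{for all }s\le\sigma(t).
\end{equation}

\step2 Let $[y]_s$ be the projection of $y\in\R$ onto the interval $[-w(s),w(s)]$. For $S\le1/10$ define
\begin{equation}\label{V}
V_S(t)~\doteq~\int_0^Se^{S-s}\Bigl([a(t,s)]_s+w(s)\Bigr)\,ds .
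\end{equation}
For each $s$, the function $t\mapsto[a(t,s)]_s+Mt$ is nondecreasing. The derivative of $[a(\cdot,s)]_s$ equals $\partial_ta$ at a.e.\ time when $s\in\Sigma(t)$, and vanishes at a.e.\ other time. By \eqref{area} and Fubini's theorem, in the sense of measures,
\[
\frac{dV_S}{dt}~\ge~\int_{\Sigma(t)\cap\,]0,S]}e^{S-s}\bigl(\ell(t,s)-M+\zeta(t)\bigr)\,ds .
\]
The right hand side vanishes if $\sigma(t)\ge S$. Suppose that $\sigma=\sigma(t)<S$. By \eqref{iso}, $\ell(t,s)-M\ge4s-p(\sigma)-M$ for $s\ge\sigma$. This lower bound is negative, so we can enlarge its domain of integration to $[\sigma,S]$. The identity $p'=p+M-4s$ gives
\[
\int_\sigma^Se^{S-s}\bigl(4s-p(\sigma)-M\bigr)\,ds~=~-\int_\sigma^S\frac d{ds}\Bigl[e^{S-s}\bigl(p(s)-p(\sigma)\bigr)\Bigr]ds~=~p(\sigma)-p(S).
\]
Therefore, calling $m_S(t)$ the length of $\Sigma(t)\cap\,]0,S]$,
\begin{equation}\label{dV}
\frac{dV_S}{dt}~\ge~-\bigl(p(S)-p(\sigma(t))\bigr)^++\zeta(t)\,m_S(t).
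\end{equation}

For the motion $Z$, with $\zeta=0$, all these inequalities are equalities, by \eqref{astar}--\eqref{Sstar}. For this motion $V_S$ vanishes at time $\tau(S)$. Since $G(t_0)=Z(t_0)$, we deduce
\[
V_S(t_0)~=~\int_{t_0}^{\tau(S)}\bigl[p(S)-p(\sigma^*)\bigr]\,dt\qquad\hbox{for }S\ge\ve .
\]
Now suppose that $S=\sigma(\bar t)>2\ve$ at some time $\bar t$. Then $V_S(\bar t)=0$ by \eqref{cut}. Integrating \eqref{dV} we obtain
\begin{equation}\label{key}
\int_{t_0}^{\bar t}\bigl(p(S)-p(\sigma)\bigr)^+dt~\ge~\int_{t_0}^{\tau(S)}\bigl[p(S)-p(\sigma^*)\bigr]\,dt+\int_{t_0}^{\bar t}\zeta\,m_S\,dt .
\end{equation}

\step3 We claim that
\begin{equation}\label{Del}
\Delta(\theta)~\doteq~\int_{t_0}^\theta\bigl[p(\sigma^*)-p(\sigma)\bigr]\,dt~\ge~0\qquad\hbox{for all }\theta\in[\tau(4\ve),t_1].
\end{equation}
Set $\bar\sigma\doteq\sup_{t<\theta}\sigma(t)$. Assume first that $\bar\sigma\le2\ve$. Using $p(s)=Ms+O(s^2)$ and $\tau'(s)=s+O(s^2)$, we find
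\begin{equation}\label{nocut}
\Delta(\theta)~\ge~\int_{t_0}^{\tau(4\ve)}\bigl[p(\sigma^*)-p(2\ve)\bigr]\,dt~=~M\Bigl(\frac{65}3-17\Bigr)\ve^3+O(\ve^4)~\ge~\ve^3 .
\end{equation}
If $\bar\sigma>2\ve$, choose times $\bar t_n<\theta$ such that $S_n\doteq\sigma(\bar t_n)\to\bar\sigma$. The left hand side of \eqref{key} is at most $\int_{t_0}^\theta[p(\bar\sigma)-p(\sigma)]\,dt$. Let $n\to\infty$, and subtract $\int_{t_0}^\theta[p(\bar\sigma)-p(\sigma^*)]\,dt$ from both sides. This yields
\begin{equation}\label{withcut}
\Delta(\theta)~\ge~\int_{\tau(\bar\sigma)}^\theta\bigl[p(\sigma^*)-p(\bar\sigma)\bigr]\,dt+\liminf_{n\to\infty}\int_{t_0}^{\bar t_n}\zeta\,m_{S_n}\,dt .
\end{equation}
The first integral is nonnegative, whatever the order of its endpoints, because $p(\sigma^*(t))$ is increasing for $t>0$. This proves \eqref{Del}.

\step4 Next, we show that
\begin{equation}\label{slow}
S\in\Sigma(t)\qquad\hbox{whenever }~4\ve\le S\le N\ve~\hbox{ and }~t<\tau(S).
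\end{equation}
Otherwise, by \eqref{up}, the time $t'\doteq\inf\{t\,;~a(t,S)\le-w(S)\}$ is smaller than $\tau(S)$. By \eqref{lip}, $a(t',S)\le-w(S)$. For $t<t'$ we have $S\in\Sigma(t)$, hence $\sigma(t)\le S$. Using \eqref{area} and \eqref{iso}, then \eqref{Del}, and finally \eqref{astar}, we reach the contradiction
\begin{align*}
a(t_0,S)+w(S)~&\le~\int_{t_0}^{t'}\bigl(M-4S+p(\sigma)\bigr)\,dt~<~\int_{t_0}^{\tau(S)}\bigl(M-4S+p(\sigma)\bigr)\,dt\\
&\le~\int_{t_0}^{\tau(S)}\bigl(M-4S+p(\sigma^*)\bigr)\,dt~=~a(t_0,S)+w(S).
\end{align*}
Taking $S=N\ve$ in \eqref{slow}, we see that $\sigma(t)\le N\ve$ for $t<t_1$.

\step5 We now take $\theta=t_1$, and set $D\doteq N\ve-\bar\sigma\ge0$. When $\bar\sigma>2\ve$, the first integral in \eqref{withcut} equals
\[
\int_{\bar\sigma}^{N\ve}\bigl[p(s)-p(\bar\sigma)\bigr]\,r(s)\,ds~\ge~\frac{\ve D^2}2 .
\]
If $D\ge\ve/2$, this bound or \eqref{nocut} gives $\Delta(t_1)\ge\ve^3/8$. Since $\int(t_1-t)\zeta\,dt=O(\ve^4)$, the inequality \eqref{low} follows.

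Assume $D<\ve/2$. Then $S_n\in[4\ve,N\ve]$ for large $n$. By \eqref{cut}, $S_n\notin\Sigma(\bar t_n)$, so \eqref{slow} implies $\bar t_n\ge\tau(S_n)$. Setting $q(t)\doteq\max\{4\ve,\sigma^*(t)\}$, from \eqref{slow} we also get $m_{S_n}(t)\ge(S_n-q(t))^+$. This last function vanishes for $t\ge\tau(S_n)$. Hence \eqref{withcut} yields
\begin{equation}\label{fin}
\Delta(t_1)~\ge~\frac{\ve D^2}2+\int_{t_0}^{t_1}\zeta(t)\,\bigl(\bar\sigma-q(t)\bigr)^+dt .
\end{equation}
Since $\tau'=O(\ve)$ on $[0,N\ve]$ and $N\ge5$, there is a constant $C_1$ such that
\[
t_1-t~\le~C_1\ve\,\bigl(N\ve-q(t)\bigr)\qquad\hbox{for all }t\in[t_0,t_1].
\]
At times when $N\ve-q(t)\ge2D$, we thus have $t_1-t\le2C_1\ve\,(\bar\sigma-q(t))$. At all other times $t_1-t\le2C_1\ve D$. Therefore
\[
\int_{t_0}^{t_1}(t_1-t)\,\zeta\,dt~\le~2C_1\ve\int_{t_0}^{t_1}\zeta\,(\bar\sigma-q)^+dt+2MC_1^2\ve^2D^2 .
\]
Together with \eqref{fin}, this proves \eqref{low}.\qed

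\section{Optimality and uniqueness}\label{s:5}

\begin{theorem}\label{t:main}
Let $M=4-\pi$, let $K$ satisfy {\bf (A)}, and let $N\ge5$. For all $\ve>0$ small enough, the motion $\Omega^*$ in \eqref{Ostar} is the unique solution of {\bf (OP)} with $c_1=0$, $c_2>0$. More precisely, if $\Omega$ is admissible and
\[
\Omega(t_0)\supseteq\Omega_0,\qquad\quad|\Omega(t_1)|\le|\Omega^*(t_1)|,
\]
then $\Omega(t)=\Omega^*(t)$ for all $t\in[t_0,t_1]$.
\end{theorem}

\pf In the first four steps we assume in addition that $\Omega(t)\subseteq F(t)$ for all $t$. In particular, $\Omega(t_0)=\Omega_0$.

\step1 We first separate the effort spent away from the neck. Let $W$ be the set which coincides with $K$ outside $Q_\rho$, and whose part inside $Q_\rho$ consists of the two quarter discs with radius $\rho$ centered at $(\pm\sqrt2\,\rho,0)$. Its boundary is $\C^{1,1}$ and does not depend on $\ve$. Hence \eqref{cal} holds for the sets $W^t$, $t\in[t_0,t_1]$, with a constant $\Lambda$ independent of $\ve$. Moreover $W^t\subseteq F(t)$, and both sets coincide with $K^t$ outside $Q_\rho$. Define
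\[
\Omega^-(t)\doteq\Omega(t)\cap W^t,\qquad\Omega^+(t)\doteq\Omega(t)\cup W^t,\qquad \zeta\doteq\E_{\Omega^-},\qquad v(t)\doteq|W^t\setminus\Omega(t)| .
\]
By \eqref{sub}, $\E_{\Omega^+}\le M-\zeta$. By \eqref{area} and \eqref{cal},
\[
\frac{dv}{dt}~\le~P(W^t)-P(\Omega^-(t))+\zeta~\le~\Lambda v+\zeta,\qquad\quad v(t_0)=0 .
\]
For $\ve$ small, Gronwall's lemma gives $v(t)\le2\int_{t_0}^t\zeta$. For a.e.\ $t$ it follows that
\begin{equation}\label{out}
P(\Omega(t))~\ge~P(\Omega^+(t))+P(\Omega^-(t))-P(W^t)~\ge~P(\Omega^+(t))-2\Lambda\int_{t_0}^t\zeta .
\end{equation}

\step2 The sets $W^t\subseteq\Omega^+(t)\subseteq F(t)$ all coincide with $X^t$ on $Q_{3\rho}\setminus Q_\rho$. Replace each of them by $X^t$ outside $Q_{2\rho}$. We obtain unbounded sets
\[
\widetilde W(t)~\subseteq~\widetilde\Omega(t)~\subseteq~Z(t_0)^{\,t-t_0},\qquad\hbox{with}\quad \E_{\widetilde\Omega}\le M-\zeta .
\]
First symmetrize $\widetilde\Omega(t)$ in the vertical direction, obtaining $\widetilde\Omega(t)^\sharp=\{|x_2|<h(t,x_1)\}$. Then symmetrize the complement of this set in the horizontal direction. The result is the complement of
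\[
G(t)~\doteq~\bigl\{|x_1|>b(t,|x_2|)\bigr\},\qquad 2b(t,y)\doteq{\rm meas}\,\{x_1\,;~h(t,x_1)\le y\}.
\]
Since $b(t,\cdot)$ is nondecreasing, $G(t)$ is a neck. Both operations preserve inclusions, and leave the necks $\widetilde W(t)$ and $Z(t_0)^{t-t_0}$ unchanged. Hence $\widetilde\Omega(t)^\sharp$ and $G(t)$ lie between these two sets, and coincide with $X^t$ outside $Q_\rho$. Moreover $G(t_0)=Z(t_0)$. Applying Lemma~\ref{l:st} twice, the second time with the axes exchanged, we get $\E_G\le M-\zeta$.

Theorem~\ref{t:low} thus applies to $G$. In particular $\sigma(t)\le N\ve<\rho$. Use Steiner's inequality twice, on sets truncated to a large strip, and then \eqref{iso} and \eqref{PZ}. For a.e.\ $t$ this gives
\begin{equation}\label{in}
\begin{aligned}
P(\Omega^+(t))-P(\Omega^*(t))~&=~P(\widetilde\Omega(t);Q_{2\rho})-P(Z(t);Q_{2\rho})\\
&\ge~P(G(t);Q_{2\rho})-P(Z(t);Q_{2\rho})~\ge~p(\sigma^*(t))-p(\sigma(t)).
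\end{aligned}
\end{equation}

\step3 Let $\Delta\doteq\int_{t_0}^{t_1}[p(\sigma^*)-p(\sigma)]\,dt$, which is nonnegative by \eqref{low}. From \eqref{area}, \eqref{Astar}, \eqref{out}, \eqref{in} and \eqref{low} we deduce
\begin{align*}
0~\ge~|\Omega(t_1)|-|\Omega^*(t_1)|~&\ge~\int_{t_0}^{t_1}\bigl[P(\Omega(t))-P(\Omega^*(t))\bigr]\,dt\\
&\ge~\Delta-2\Lambda\int_{t_0}^{t_1}(t_1-t)\,\zeta\,dt~\ge~(1-2\Lambda C\ve)\,\Delta .
\end{align*}
For $\ve$ small this forces $\Delta=0$. Then $\zeta=0$ a.e., so $v\equiv0$ and $\Omega=\Omega^+$. Furthermore, both inequalities in \eqref{in} are equalities for a.e.\ $t$.

\step4 Fix such a time $t\ne0$. By Lemma~\ref{l:iso}, $G(t)$ coincides in $Q_{2\rho}$ with some $Z(t')$. Since $G(t)=X^t$ outside $Q_\rho$, we have $t'=t$. Thus $G(t)=Z(t)$.

Neither symmetrization has decreased the perimeter. Apply {\bf (R)}, with the axes exchanged, to the complement of $\widetilde\Omega(t)^\sharp$ in the strip $|x_2|<4\rho$. The length of its horizontal sections is the same as for the complement of $Z(t)$, so it is $\C^1$ where positive. Each interval of positivity contains values $|x_2|>2\rho$, for which the sections are already centered. Hence the translations in {\bf (R)} are zero, and $\widetilde\Omega(t)^\sharp=Z(t)$.

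The same argument in the vertical direction gives $\widetilde\Omega(t)=Z(t)$. Therefore $\Omega(t)=\Omega^*(t)$ for a.e.\ $t$, and by one-sided continuity for all $t$.

\step5 Finally, we drop the assumption $\Omega\subseteq F$. By \eqref{sub}, $\Omega\cap F$ is admissible, and the previous steps show that $\Omega\cap F=\Omega^*$. This has two consequences. First, the function $g(t)\doteq|\Omega(t)\setminus F(t)|$ vanishes at $t_1$. Second, since $\E_{\Omega^*}\equiv M$, by \eqref{sub} the motion $\Omega\cup F$ has zero effort.

Since $t_1<\ve$, the inequality \eqref{cal} holds for the sets $F(t)$, with some constant $\Lambda'$. Hence
\[
\frac{dg}{dt}~\ge~P\bigl(\Omega(t)\cup F(t)\bigr)-P(F(t))~\ge~-\Lambda'g .
\]
Thus $e^{\Lambda't}g(t)$ is nondecreasing. We conclude that $g\equiv0$, and $\Omega=\Omega^*$.\qed

\section{The minimum time problem}\label{s:6}

We now choose $K$ so that $\Omega^*$ can be continued optimally until it disappears. Let $\gamma:[0,2\bar\xi]\to\R^2$ be a smooth simple closed curve, parameterized by arc length. Assume that $\gamma(0)=0$, and that $\gamma$ contains a horizontal segment centered at the origin. Let $f:[0,2\bar\xi]\to\R_+$ be smooth, concave, symmetric about $\bar\xi$, and strictly increasing on $[0,\bar\xi]$, with $f(\xi)=\xi/\sqrt2$ for $\xi$ small. Define
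\begin{equation}\label{ring}
K~\doteq~\bigcup_\xi B\bigl(\gamma(\xi),f(\xi)\bigr).
\end{equation}
We take $f$ very small, with very small $\C^2$ norm outside the middle half of the horizontal segment. Then $\partial K$ consists of the two envelopes
\[
\gamma+f\cdot\Bigl(-f'\gamma'\pm\sqrt{1-f'^2}\,(\gamma')^\perp\Bigr).
\]
Along the segment these are graphs, because $(\xi-ff')'\ge1/2$. Elsewhere they are $\C^1$-small perturbations of $\gamma$, lying on opposite sides of it. Hence they are simple loops which meet only at the origin, and $K$ satisfies {\bf (A)}.

Each disc in \eqref{ring} touches both envelopes. Therefore the segment from a point of $K$ to a nearest boundary point lies on a radius of one of these discs. It follows that
\begin{equation}\label{inner}
\{d_K\le-s\}~=~\bigcup_{f(\xi)\ge s}\overline B\bigl(\gamma(\xi),f(\xi)-s\bigr),\qquad 0<s\le f(\bar\xi).
\end{equation}
Since $f$ is concave, this set is path connected.

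Set $\alpha_0\doteq\arccos f'$. For $0\le\xi\le\bar\xi$, let $t(\xi)$ solve the linear equation
\begin{equation}\label{ode}
M\,\frac{dt}{d\xi}~=~4\,(f+t)\,(\sin\alpha_0-\alpha_0\cos\alpha_0),\qquad t(0)=0 .
\end{equation}
At time $t=t(\xi)$ we define
\[
\Omega^*(t)~\doteq~\bigcup_{\xi\le\xi'\le2\bar\xi-\xi}B\bigl(\gamma(\xi'),f(\xi')+t\bigr),\qquad\quad R(t)\doteq f(\xi)+t .
\]
By \eqref{ode}, $t(\xi)\le(e^{5\bar\xi}-1)f(\xi)$. If $\gamma$ and $f$ are shrunk by a common factor $\lambda$, then $t_2\doteq t(\bar\xi)$ is $O(\lambda^2)$, while all lengths attached to $K$ are proportional to $\lambda$. We can thus assume the following:
\begin{itemize}
\item $t(\xi)\le f(\xi)/200$, $\;t_2\le\rho/200$, and $2\pi R(t_2)<M$;
\item away from the origin, $\partial K$ has a tubular neighborhood of radius $2t_2$.
\end{itemize}
Then $\partial\Omega^*(t)$ consists of two pieces of $\partial K^t$ and two arcs with radius $R(t)$. On these arcs $1+\beta=\dot\xi\,(\cos\alpha-\cos\alpha_0)$, where $|\alpha|\le\alpha_0$. By \eqref{ode} the effort equals $M$, so \eqref{Astar} remains valid. As long as $f=\xi/\sqrt2$, this is the motion in \eqref{Ostar}.

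The set $\Omega^*(t_2)$ is a disc with perimeter less than $M$. We let it shrink concentrically, with effort $M$, until it vanishes at a time $t_3$.

\begin{theorem}\label{t:mtp}
Let $K$ be the set constructed above, let $N=100$, and let $\ve>0$ be small enough. Then every admissible motion starting from $\Omega_0$ at time $t_0$ satisfies $|\Omega(t)|\ge|\Omega^*(t)|$ for all $t\in[t_1,t_3]$. In particular, $\Omega^*$ solves {\bf (MTP)}. Every solution of {\bf (MTP)} contained in the uncontrolled motion $F$ coincides with $\Omega^*$ on $[t_0,t_1]$.
\end{theorem}

\pf Fix $t=t(\xi)\in[t_1,t_2[\,$ and write $R=R(t)$. In the first two steps we prove that
\begin{equation}\label{prof}
P(A)-\frac{|A|}R~\ge~P(\Omega^*(t))-\frac{|\Omega^*(t)|}R\qquad\hbox{if }A\subseteq F(t),\quad|A|\ge\pi R^2 .
\end{equation}
The set $F(t)$ is an annulus, which differs from $K^t$ only inside $Q_\ve$, and equals $K^t$ when $t\ge\ve$. Setting $\delta\doteq\ve+\sqrt2\,t$, we have
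\begin{equation}\label{wedge}
F(t)\cap Q_{3\rho}\subseteq\{|x_2|<|x_1|+\delta\},\qquad 48\,\delta\le R,\qquad 100\,\delta\le\rho .
\end{equation}
The middle inequality follows from $f(\xi)\ge100\,\ve$ and $f(\xi)\ge200\,t$.

\step1 Let $P(A)<\infty$. We claim that there is a rectangle $S=[y,y']\times[-8\delta,8\delta]$, with $-6\delta\le y<y'\le6\delta$, such that
\begin{equation}\label{snip}
P(A\setminus S)+\frac2R\,|A\cap S|~\le~P(A).
\end{equation}
Let $g(y)\le2(|y|+\delta)$ be the length of $A\cap(\{y\}\times[-8\delta,8\delta])$. For a.e.\ choice of $y,y'$ one has
\[
P(A)-P(A\setminus S)~=~P(A;S)-g(y)-g(y').
\]
By slicing, $|D_{x_2}{\bf 1}_A|(S)$ is at least twice the length of $\{g>0\}\cap[y,y']$. Moreover, $|D_{x_1}{\bf 1}_A|(S)$ is at least the essential variation of $g$ on $]y,y'[\,$.

If $g$ vanishes on a subset of $[-6\delta,6\delta]$ with positive measure, choose $y,y'$ in this subset. Since $g\le14\,\delta$, we get $P(A;S)\ge|A\cap S|/(7\delta)$, and \eqref{snip} follows.

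Otherwise, choose $y'=-y\in[5\delta,6\delta]$, and set $\Gamma\doteq g(y)+g(y')\le4(y'+\delta)$. Since $g(0\pm)\le2\delta$, the variation of $g$ is at least $\Gamma-4\delta$. Hence
\[
P(A;S)-\Gamma~\ge~\frac{4y'+\Gamma-4\delta}{\sqrt2}-\Gamma~\ge~4(\sqrt2-1)\,y'-4\delta~\ge~4\delta .
\]
Since $|A\cap S|\le96\,\delta^2\le2\delta R$, we again obtain \eqref{snip}.

\step2 We use the following consequence of \cite[Theorem 2.3]{LS}. Let $U$ be a Jordan domain with $|\partial U|=0$. Assume that the centers of the discs of radius $R$ contained in $U$ form a nonempty, path connected set. Then the union of these discs minimizes $\mathcal F(B)\doteq P(B)-|B|/R$ among all sets $B\subseteq U$ with $|B|\ge\pi R^2$.

Take $U=F(t)\setminus S$. A disc with radius $48\,\delta$ contained in $\{|x_2|<|x_1|+\delta\}$ lies in the region $|x_1|\ge48(\sqrt2-1)\delta-\delta>6\delta$. Every disc with radius $R$ is a union of discs with radius $48\,\delta$. By \eqref{wedge}, no disc of radius $R$ contained in $F(t)$ can therefore meet $S$ or $Q_\ve$. So the discs of radius $R$ contained in $U$ are those contained in $K^t$, and their centers form the set $\{d_K\le-f(\xi)\}$. By \eqref{inner} this set is path connected, and the union of the discs is $\Omega^*(t)$.

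If $|A\setminus S|\ge\pi R^2$, then \eqref{snip} gives $\mathcal F(A)\ge\mathcal F(A\setminus S)\ge\mathcal F(\Omega^*(t))$. Otherwise, the isoperimetric inequality yields $P(A\setminus S)\ge2|A\setminus S|/R$. By \eqref{snip} we then have $\mathcal F(A)\ge|A|/R\ge\pi R$. This is the value of $\mathcal F$ on a disc with radius $R$, hence it is at least $\mathcal F(\Omega^*(t))$. This proves \eqref{prof}.

\step3 Let $\Omega$ be admissible. If it reaches the empty set, we keep it empty afterwards. By \eqref{sub} we can replace $\Omega$ with $\Omega\cap F$. Set $\psi(t)\doteq|\Omega(t)|-|\Omega^*(t)|$. By Theorem~\ref{t:main}, $\psi(t_1)\ge0$, with equality only if $\Omega=\Omega^*$ on $[t_0,t_1]$.

On $[t_1,t_2[\,$ we have $|\Omega^*(t)|>\pi R(t)^2$, and by \eqref{lip} the function $\psi$ can only decrease at a bounded rate. As long as $|\Omega(t)|\ge\pi R(t)^2$, from \eqref{area}, \eqref{Astar} and \eqref{prof} we get $d\psi/dt\ge\psi/R$. By Gronwall's lemma this condition is never violated, and $\psi(t)\ge\psi(t_1)$ on $[t_1,t_2]$. This comparison follows the idea of \cite[Theorem 4.1]{BMS}.

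For $t>t_2$, by \eqref{area} and the isoperimetric inequality,
\[
\frac d{dt}|\Omega(t)|~\ge~2\sqrt{\pi|\Omega(t)|}-M .
\]
Hence the time needed to reduce the area from $a''$ to $a'$, with $a'<a''<M^2/4\pi$, is at least $\int_{a'}^{a''}(M-2\sqrt{\pi a})^{-1}da$. Equality holds for the discs $\Omega^*(t)$. We conclude that $\psi\ge0$ on $[t_2,t_3]$, and that $|\Omega(t_3)|>0$ if $\psi(t_1)>0$.\qed

\section{Smooth initial sets and running costs}\label{s:7}

Because the minimizer in Theorem~\ref{t:main} is unique, some of its features survive a perturbation of the data. In this section $K$ is the set in Example~\ref{e:db}, $N=5$, and $\ve>0$ is fixed so that Theorem~\ref{t:main} holds.

We say that a motion is \emph{regular} on a time interval if $\beta\ge-1$, and the sets $\partial\Omega(t)$ are simple closed curves with a $\C^{1,1}$ parameterization $(t,\xi)\mapsto x(t,\xi)$, where $x_\xi\ne0$. Calling $\omega$ the curvature, one then has
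\begin{equation}\label{dP}
\frac d{dt}P(\Omega(t))~=~2\pi-\int_{\partial\Omega(t)}(1+\beta)\,\omega\,d\mathcal H^1\qquad\hbox{for a.e. }t .
\end{equation}

\begin{theorem}\label{t:gap}
There exists $\kappa>0$ with the following property. Let $c_2=1$ and $0\le c_1\le\kappa$. Let $\Omega_0'\subseteq\Omega_0$ be an open set with Lipschitz boundary, such that $|\Omega_0\setminus\Omega_0'|\le\kappa$. Let $\Omega$ be an admissible motion starting from $\Omega_0'$, whose cost exceeds the infimum in {\bf (OP)} by at most $\kappa$. Then:
\begin{itemize}
\item[(a)] The sets $\Omega(t)$ cannot be open and connected for a.e.\ $t\in[0,t_1]$.
\item[(b)] If $\Omega$ is regular on $[t_0,t_0/2]$, then during this interval its control acts at points of negative curvature.
\end{itemize}
\end{theorem}

\pf {\bf 1.} Consider data $\Omega_{0,n}'$, $c_{1,n}$ and motions $\Omega_n$ as in the statement, with $\kappa=1/n$. By \eqref{sub}, the intersection of $\Omega^*$ with the uncontrolled evolution of $\Omega_{0,n}'$ is an admissible competitor. Hence $\limsup|\Omega_n(t_1)|\le|\Omega^*(t_1)|$. By \eqref{area} and \eqref{Astar},
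\begin{equation}\label{ls}
\limsup_{n\to\infty}\int_{t_0}^{t_1}P(\Omega_n(t))\,dt~\le~\int_{t_0}^{t_1}P(\Omega^*(t))\,dt .
\end{equation}
The negative part of $D_t{\bf 1}_{\Omega_n}$ has mass at most $M(t_1-t_0)$. The total integral of this measure is $|\Omega_n(t_1)|-|\Omega_{0,n}'|$, which is bounded. So the space-time perimeters are bounded, and a subsequence converges in ${\bf L}^1_{loc}$ to a motion $\Omega$.

Since $L$ is convex, lower semicontinuity gives $\E_\Omega\le M$. From \eqref{lip} we obtain $\Omega(t_0)\supseteq\Omega_0$ and $|\Omega(t_1)|\le|\Omega^*(t_1)|$. Applying Theorem~\ref{t:main} to the admissible motions $\Omega\cap\{|x|<k+t\}$, for all large $k$, we conclude that $\Omega=\Omega^*$.

Along a further subsequence, $\Omega_n(t)\to\Omega^*(t)$ in ${\bf L}^1_{loc}$ for a.e.\ $t$. By \eqref{ls} and the lower semicontinuity of the perimeter, $P(\Omega_n(\cdot))\to P(\Omega^*(\cdot))$ in ${\bf L}^1$. We can thus assume that
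\begin{equation}\label{Pconv}
P(\Omega_n(t))~\to~P(\Omega^*(t))\qquad\hbox{for a.e. }t .
\end{equation}
It remains to show that neither (a) nor (b) can fail for all motions of such a sequence.

\step2 For $t>0$, the two components of $\Omega^*(t)$ lie on opposite sides of a strip $|x_1|<2\delta$, with $\delta=\delta(t)>0$. Suppose that the sets $\Omega_n(t)$ are open and connected. For large $n$, they meet every vertical line with $|x_1|\le\delta$ in a set of positive length. Their perimeter in this narrower strip is then at least $4\delta$. Using lower semicontinuity outside the strip, we find
\[
\liminf_{n\to\infty}P(\Omega_n(t))~\ge~P(\Omega^*(t))+4\delta .
\]
This contradicts \eqref{Pconv}, and proves (a).

\step3 Suppose that each $\Omega_n$ is regular on $[t_0,t_0/2]$, with control acting only where $\omega\ge0$. By \eqref{dP}, the functions $P(\Omega_n(t))-2\pi t$ are nonincreasing on this interval. By \eqref{Pconv}, the same is true for $P(\Omega^*(t))-2\pi t$. However, \eqref{dP} shows that this last function has derivative $M/r(\sigma^*(t))>0$. This contradiction proves (b).\qed

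\end{document}
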